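\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\kL}{\mathbf{L}}
\newcommand{\kB}{\mathbf{B}}
\newcommand{\kQ}{\mathbf{Q}}
\newcommand{\kR}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\osc}{\operatorname{osc}}

\title{A short proof of the central limit theorem for the pseudo-marginal PaRIS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the pseudo-marginal particle-based, rapid incremental smoother (PaRIS) of Gloaguen, Le Corff and Olsson. We give a short, self-contained proof of its central limit theorem, under the original assumptions and with the explicit asymptotic variance. Each smoothing statistic is replaced by its deviation from the quantity it estimates. A single one-step identity for these residuals then yields both a martingale representation of the error and the law of large numbers that identifies the variance. The exponential concentration inequality follows from the same martingale. Under strong mixing we also give brief proofs, with sharper constants, of the $\mathcal{O}(n)$ variance bound and the $\mathcal{O}(n\varepsilon)$ bias bound.
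\end{abstract}

\section{Introduction}

Let $(\X_m,\mathcal{X}_m)_{m\ge0}$ be measurable spaces, $\chi$ a finite nonzero measure on $\X_0$, and $\kL_m(x,\rmd y)=\ell_m(x,y)\,\mu_{m+1}(\rmd y)$ bounded kernels from $\X_m$ to $\X_{m+1}$, with $\mu_{m+1}$ $\sigma$-finite. \emph{Additive smoothing} is the computation of $\phi_{0:n}h_n$, where
\begin{equation}\label{eq:model}
\phi_{0:n}(\rmd x_{0:n})\propto\chi(\rmd x_0)\prod_{m=0}^{n-1}\kL_m(x_m,\rmd x_{m+1}),
\qquad
h_n(x_{0:n})=\sum_{m=0}^{n-1}\tilde h_m(x_m,x_{m+1}).
\end{equation}
Here $\phi_{0:n}$ is a probability measure and the $\tilde h_m$ are bounded and measurable.

The PaRIS \cite{OW} solves this problem online, using $N$ particles and $M$ backward draws per particle. In \cite{GLO} it was extended to auxiliary particle filters and to densities that can only be estimated, and a central limit theorem (CLT) was established \cite[Theorem~4.2]{GLO}. That proof, which adapts the one in \cite{OW}, is the only one we know of. It first derives a Hoeffding inequality for an enlarged class of estimators, a limit theorem for the squared statistics, and a dominated convergence lemma for random functions. It then proves the CLT for the enlarged class by induction, expanding the conditional variance and finding the limit of each piece. A further induction solves the resulting variance recursion.

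In related work, CLTs for smoothers that use the full backward sums appear in \cite{DDS,DGMO,Jasra}, an unbiasedness property of the PaRIS in \cite{CMO}, and non-asymptotic bounds for general backward samplers in \cite{DC}. Bias bounds are given in \cite{CGGL} for variational smoothing and in \cite{DG}, under weaker mixing, for the marginals.

The present proof of the CLT has three steps.
\begin{itemize}
\item We attach to each particle a \emph{residual}, its statistic minus the ideal value, and write down one identity for a step of the algorithm (Lemma~\ref{lem:step}).
\item By this identity, a residual at position $x$ and time $m$ has in the limit mean zero and a variance $v_m(x)$ given by a one-line recursion (Lemma~\ref{lem:lln}). We argue in $L^1$, so neither concentration inequalities nor bounds on $\ell_m$ are needed.
\item By the same identity, the unnormalised error is the last term of a martingale whose test functions are deterministic and affine in the residual. Its variance is read off from the previous step, with no cross terms.
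\end{itemize}

Several ingredients are borrowed. Martingales of unnormalised particle measures are Del Moral's method \cite{DM}, applied to backward smoothing, with random test functions, in \cite[Theorem~5.2]{DDS}. Successive conditioning of characteristic functions is standard in this field \cite{Chopin}, and dominated convergence is applied to random backward kernels in \cite{DGMO,Jasra}. The cancellation \eqref{eq:affine} is that of \cite[Lemma~B.2]{GLO}, and $v_m$ is a density of the measure $\eta_m$ of \cite[Lemma~13]{OW} and \cite[Lemma~C.3]{GLO}. Our contribution is the reduction of the whole CLT to the two lemmas above. No result on particle methods is assumed.

Section~\ref{sec:prelim} describes the algorithm and Section~\ref{sec:results} states the results. Appendix~\ref{app:clt} contains the entire proof of the CLT. Appendices~\ref{app:hoeffding} and~\ref{app:mixing} prove the other three theorems of \cite[Section~4]{GLO}.

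\section{Preliminaries}\label{sec:prelim}

We write $\lambda f=\int f\,\rmd\lambda$ and $\osc f=\sup f-\inf f$. Functions on $\X_m$ or $\X_{m+1}$ are also viewed as functions of $(x,y)\in\X_m\times\X_{m+1}$, and a kernel integrates out its own variable; for instance, $\kL_mf(x)=\int f(x,y)\,\kL_m(x,\rmd y)$. An empty product of kernels is the identity.

\subsection{Model and algorithm}

The algorithm has access to the model only through density estimators.
\begin{itemize}
\item[\textbf{(H1)}] For each $m$ we are given a Markov kernel $\kR_m(x,y,\rmd z)$ and a positive measurable function $\ell_m\langle z\rangle(x,y)$.
\end{itemize}
From now on \eqref{eq:model} is built from the means $\ell_m(x,y)=\int\ell_m\langle z\rangle(x,y)\,\kR_m(x,y,\rmd z)$. This is the `skew' model of \cite{GLO}. Its precision parameter $\varepsilon$ is fixed, so we omit the superscript $\varepsilon$ used there. The true model enters only in Section~\ref{sec:bias}.

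Let $\nu\gg\chi$ be a probability measure, $\vartheta_m$ a positive function on $\X_m$, and $p_m$ a Markov transition density with respect to $\mu_{m+1}$.
\begin{itemize}
\item[\textbf{(H2)}] For each $m$, the functions $\vartheta_m$, $w_{-1}=\rmd\chi/\rmd\nu$ and
$w_m(x,y,z)=\dfrac{\ell_m\langle z\rangle(x,y)}{\vartheta_m(x)p_m(x,y)}$ are bounded.
\end{itemize}
In particular, $\kL_m\one\le\|\vartheta_m\|_\infty\|w_m\|_\infty$. Integrating over $z$, set
\begin{equation}\label{eq:psi}
\bar w_m=\kR_mw_m=\frac{\ell_m}{\vartheta_mp_m},\qquad
\varsigma_m^2=\frac{\kR_m\{(w_m-\bar w_m)^2\}}{\bar w_m},\qquad
\psi_m=\bar w_m+\varsigma_m^2=\frac{\kR_m(w_m^2)}{\bar w_m}.
\end{equation}
Note that $\psi_m\le\|w_m\|_\infty$.

The pseudo-marginal PaRIS \cite[Algorithm~6]{GLO} starts from independent $\xi_0^i\sim\nu$, with $\omega_0^i=w_{-1}(\xi_0^i)$ and $\tau_0^i=0$, $1\le i\le N$. Let $\F_m$ be generated by all variables up to time $m$, and let $\F_{-1}$ be trivial. Given $\F_m$, the following is done independently for each $i$.
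\begin{itemize}
\item[--] \emph{Forward sampling.} Draw an index $I$ with probabilities proportional to $(\omega_m^j\vartheta_m(\xi_m^j))_{j=1}^N$, then $\xi_{m+1}^i$ from the density $p_m(\xi_m^I,\cdot)$, then $\zeta\sim\kR_m(\xi_m^I,\xi_{m+1}^i,\cdot)$. Set $\omega_{m+1}^i=w_m(\xi_m^I,\xi_{m+1}^i,\zeta)$.
\item[--] \emph{Backward sampling.} Given these, draw independent indices $J_1,\dots,J_M$ with probabilities proportional to $(\omega_m^j\ell_m(\xi_m^j,\xi_{m+1}^i))_{j=1}^N$. Set
$\tau_{m+1}^i=M^{-1}\sum_{k=1}^M\{\tau_m^{J_k}+\tilde h_m(\xi_m^{J_k},\xi_{m+1}^i)\}$.
\end{itemize}
In \cite{GLO} each $J_k$ is drawn together with an auxiliary variable that is then discarded, and we have recorded its marginal law. The error of the estimator is\footnote{All initial weights may vanish, with probability exponentially small in $N$. On this event we set all later weights and statistics, and all ratios $0/0$, to zero, and put later particles at fixed points. The one-step identities below then read $0=0$.}
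\[
\Delta_N=\frac{\sum_{i=1}^N\omega_n^i\tau_n^i}{\sum_{i=1}^N\omega_n^i}-\phi_{0:n}h_n .
\]

\subsection{Backward kernels}

Let $\gamma_m=\chi\kL_0\cdots\kL_{m-1}$ and $\phi_m=\gamma_m/\gamma_m\one$. The function $y\mapsto\gamma_m[\ell_m(\cdot,y)]$ is the density of $\gamma_{m+1}$. It is positive, and finite $\mu_{m+1}$-almost everywhere. Where it is finite, set
$\kB_m(y,\rmd x)=\gamma_m(\rmd x)\,\ell_m(x,y)/\gamma_m[\ell_m(\cdot,y)]$; elsewhere set $\kB_m(y,\cdot)=\phi_m$. Then
\begin{equation}\label{eq:bayes}
\gamma_m(\rmd x)\,\kL_m(x,\rmd y)=\gamma_{m+1}(\rmd y)\,\kB_m(y,\rmd x).
\end{equation}
Starting from $t_0=v_0=0$, define the bounded functions
\begin{equation}\label{eq:tdv}
t_{m+1}=\kB_m(t_m+\tilde h_m),\quad
d_m(x,y)=t_m(x)+\tilde h_m(x,y)-t_{m+1}(y),\quad
v_{m+1}=\frac{\kB_m(v_m+d_m^2)}{M}.
\end{equation}
Thus $\kB_md_m=0$. The statistic $\tau_m^i$ estimates $t_m(\xi_m^i)$. Finally, for fixed $n$ and $0\le m\le n$, let $\beta_m=\kL_m\cdots\kL_{n-1}\one$ and
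\begin{equation}\label{eq:g}
g_m(x_m)=\int\Big\{t_m(x_m)+\sum_{k=m}^{n-1}\tilde h_k(x_k,x_{k+1})-\phi_{0:n}h_n\Big\}\prod_{k=m}^{n-1}\kL_k(x_k,\rmd x_{k+1}).
\end{equation}

\section{Theoretical results}\label{sec:results}

\subsection{Convergence of the estimator}

\subsubsection*{Central limit theorem}

\begin{theorem}\label{thm:clt}
Assume \textup{(H1--2)}. For all $n\ge0$ and $M\ge1$, $\sqrt N\Delta_N$ converges in distribution, as $N\to\infty$, to a centred normal law with variance
\begin{equation}\label{eq:var}
\sigma_n^2=\frac{\chi(w_{-1}g_0^2)}{(\chi\beta_0)^2}+\sigma_n^2\langle\bar w\rangle+\sigma_n^2\langle\varsigma^2\rangle,
\end{equation}
where, for a sequence $\varphi$ of nonnegative measurable functions $\varphi_m$ on $\X_m\times\X_{m+1}$,
\begin{equation}\label{eq:varphi}
\sigma_n^2\langle\varphi\rangle=\sum_{m=0}^{n-1}\frac{\phi_m\vartheta_m}{(\phi_m\beta_m)^2}\,
\phi_m\kL_m\{\varphi_m(g_{m+1}^2+\beta_{m+1}^2v_{m+1})\}.
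\end{equation}
Moreover,
\begin{equation}\label{eq:unrolled}
\phi_m\kL_m(\varphi_m\beta_{m+1}^2v_{m+1})
=\sum_{k=0}^m\frac{\phi_k\kL_k\{\kB_k(d_k^2)\;\kL_{k+1}\cdots\kL_m(\beta_{m+1}^2\kB_m\varphi_m)\}}{M^{m-k+1}\,\phi_k\kL_k\cdots\kL_{m-1}\one}.
\end{equation}
\end{theorem}

\begin{remark}
This is \cite[Theorem~4.2]{GLO}, where $t_m$, $\beta_m$, $g_m$ and $\bar w_m$ are written $\mathbf{T}^\varepsilon_mh_m$, $\kL^\varepsilon_{m,n-1}\one$, $\bar{\mathcal{R}}^\varepsilon_{m,n}h_n$ and $w^\varepsilon_m$. Substituting \eqref{eq:unrolled} into \eqref{eq:varphi} gives the formula stated there.

We have corrected one misprint. The first numerator of \eqref{eq:var} is printed in \cite{GLO} as the integral of $(w_{-1}g_0)^2$ under $\chi$, whereas it must be taken under $\nu$, the law of the initial particles. Indeed, multiplying $\chi$ by a constant leaves $\Delta_N$ unchanged but would multiply the printed term by that constant. The two expressions agree when $\nu=\chi$.
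\end{remark}

\subsubsection*{Hoeffding inequality}

The martingale used for the CLT also gives \cite[Theorem~4.1]{GLO}.

\begin{theorem}\label{thm:hoeffding}
Assume \textup{(H1--2)}. For all $n\ge0$ and $M\ge1$ there are $a,b>0$ such that $\mathbb{P}(|\Delta_N|\ge u)\le a\exp(-bNu^2)$ for all $N\ge1$ and $u>0$.
\end{theorem}

\subsection{Long-term stochastic stability}

The remaining results use strong mixing, with the reference measures normalised as in \cite{GLO}.
\begin{itemize}
\item[\textbf{(H3)}] Each $\mu_m$ is a probability measure, and there are $0<\sigma_-<\sigma_+<\infty$ such that $\sigma_-\le\ell_m\le\sigma_+$ for all $m$.
\end{itemize}
Put $\rho=1-\sigma_-/\sigma_+$ and $H=\max_{k<n}\|\tilde h_k\|_\infty$.

\begin{theorem}\label{thm:stability}
Assume \textup{(H1--3)}. For all $n\ge1$ and $M\ge2$,
\[
\sigma_n^2\langle\varphi\rangle\le\frac{M}{M-1}\,\frac{4nH^2}{(1-\rho)^3\sigma_-}\,\max_{m<n}\|\vartheta_m\|_\infty\,\max_{m<n}\|\varphi_m\|_\infty .
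\]
\end{theorem}

Since $4M/(M-1)\le8<\rho^{-2}(1-\rho)^{-2}$, this implies the bound on $\limsup_n\sigma_n^2\langle\varphi\rangle/n$ in \cite[Theorem~4.6]{GLO}, whose constant is at least $\rho^{-2}(1-\rho)^{-5}\sigma_-^{-1}$.

\subsection{Bounds on asymptotic bias}\label{sec:bias}

Let $\ell^\circ_m$ be the true densities, with kernels $\kL^\circ_m$ and path measures $\phi^\circ_{0:n}$ as in \eqref{eq:model}.
\begin{itemize}
\item[\textbf{(H4)}] For all $m$, $\sigma_-\le\ell_m^\circ\le\sigma_+$. Moreover, there is $c>0$ such that $\|\kL_mf-\kL^\circ_mf\|_\infty\le c\varepsilon\|f\|_\infty$ for all $m$ and all bounded measurable $f$ on $\X_m\times\X_{m+1}$.
\end{itemize}

\begin{theorem}\label{thm:bias}
Assume \textup{(H1)} and \textup{(H3--4)}. For all $n\ge1$,
\[
|\phi_{0:n}h_n-\phi^\circ_{0:n}h_n|
\le2c\varepsilon\frac{\sigma_+}{\sigma_-^2}\sum_{k=0}^{n-1}\|\tilde h_k\|_\infty\sum_{m=0}^{n-1}\rho^{(|k-m|-1)_+}
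\le2c\varepsilon n\frac{\sigma_+}{\sigma_-^2}\Big(1+\frac{2}{1-\rho}\Big)H .
\]
\end{theorem}

The inner sum is at most $1+\sum_{m=1}^{n-1}\rho^{|k-m|-1}$, so both bounds of \cite[Theorem~4.10]{GLO} follow.

\begin{thebibliography}{99}
\bibitem{CMR} O.~Capp\'e, E.~Moulines and T.~Ryd\'en. \emph{Inference in Hidden Markov Models}. Springer, 2005.
\bibitem{CMO} G.~Cardoso, E.~Moulines and J.~Olsson. Particle-based, rapid incremental smoother meets particle Gibbs. \emph{Statist. Sinica}, 34:1115--1144, 2024.
\bibitem{CGGL} M.~Chagneux, \'E.~Gassiat, P.~Gloaguen and S.~Le Corff. Amortized backward variational inference in nonlinear state-space models. arXiv:2206.00319.
\bibitem{Chopin} N.~Chopin. Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. \emph{Ann. Statist.}, 32:2385--2411, 2004.
\bibitem{DC} H.-D.~Dau and N.~Chopin. On backward smoothing algorithms. arXiv:2207.00976.
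\bibitem{DM} P.~Del Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.
\bibitem{DDS} P.~Del Moral, A.~Doucet and S.~S.~Singh. A backward particle interpretation of Feynman--Kac formulae. arXiv:0908.2556.
\bibitem{DG} P.~Del Moral and M.~Gerber. A perturbation theory for Feynman--Kac models and their particle interpretations. arXiv:2610.21587.
\bibitem{DGMO} R.~Douc, A.~Garivier, E.~Moulines and J.~Olsson. Sequential Monte Carlo smoothing for general state space hidden Markov models. \emph{Ann. Appl. Probab.}, 21:2109--2145, 2011.
\bibitem{GLO} P.~Gloaguen, S.~Le Corff and J.~Olsson. A pseudo-marginal sequential Monte Carlo online smoothing algorithm. \emph{Bernoulli}, 28, 2022. Numbering follows arXiv:1908.07254.
\bibitem{Jasra} A.~Jasra. On the behaviour of the backward interpretation of Feynman--Kac formulae under verifiable conditions. arXiv:1312.5423.
\bibitem{Kunsch} H.~K\"unsch. Decay of correlations under Dobrushin's uniqueness condition and its applications. \emph{Comm. Math. Phys.}, 84:207--222, 1982.
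\bibitem{OW} J.~Olsson and J.~Westerborn. Efficient particle-based online smoothing in general hidden Markov models: the PaRIS algorithm. \emph{Bernoulli}, 23:1951--1996, 2017.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

Define the residuals and the unnormalised particle measures by
\[
e_m^i=\tau_m^i-t_m(\xi_m^i),\qquad
\gamma_m^N=\frac{A_m}{N}\sum_{i=1}^N\omega_m^i\,\delta_{(\xi_m^i,e_m^i)},\qquad
A_0=1,\quad A_{m+1}=\gamma_m^N\vartheta_m .
\]
Note that $A_m$ is $\F_{m-1}$-measurable. For $m\le n$, the variables $A_m$, $\omega_m^i$ and $|e_m^i|$ are bounded by a deterministic constant independent of $N$; we write $C$ for any such constant.

Call $F(x,e)=f_0(x)+f_1(x)e+f_2(x)e^2$, with measurable coefficients $f_r$, a \emph{quadratic on $\X_m$}. Put
\[
[F]=f_0+f_2v_m,
\]
the mean of $F(x,e)$ when $e$ has mean zero and variance $v_m(x)$.

Given $\F_m$ and the forward draws, with $\xi_{m+1}^i=y$, the residual $e_{m+1}^i$ is the average of the $M$ i.i.d.\ variables $e_m^{J_k}+d_m(\xi_m^{J_k},y)$. These have moments
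\begin{equation}\label{eq:kappa}
\kappa_r(y)=\frac{\int\gamma_m^N(\rmd x,\rmd e)\,\ell_m(x,y)\{e+d_m(x,y)\}^r}{\gamma_m^N[\ell_m(\cdot,y)]},\qquad r=1,2,
\end{equation}
which are bounded by $C$. For a quadratic $F$ on $\X_{m+1}$, the conditional mean of $F(y,e_{m+1}^i)$ is therefore $K_m^NF(y)$, where
\begin{equation}\label{eq:K}
K_m^NF=f_0+f_1\kappa_1+f_2\{\kappa_1^2+(\kappa_2-\kappa_1^2)/M\}.
\end{equation}

\begin{lemma}\label{lem:step}
For $q\in\{1,2\}$ and every quadratic $F$ on $\X_{m+1}$ with bounded coefficients,
\begin{equation}\label{eq:step}
A_{m+1}\E\big[(\omega_{m+1}^i)^qF(\xi_{m+1}^i,e_{m+1}^i)\mid\F_m\big]
=\int\gamma_m^N[(\ell_m\psi_m^{q-1})(\cdot,y)]\;K_m^NF(y)\,\mu_{m+1}(\rmd y).
\end{equation}
\end{lemma}

\begin{proof}
By the forward sampling rule,
\[
A_{m+1}\mathbb{P}(I=j,\ \xi_{m+1}^i\in\rmd y\mid\F_m)=N^{-1}A_m\omega_m^j\,(\vartheta_mp_m)(\xi_m^j,y)\,\mu_{m+1}(\rmd y).
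\]
Given also $I=j$ and $\xi_{m+1}^i=y$, the variables $(\omega_{m+1}^i)^q$ and $F(y,e_{m+1}^i)$ are independent. Their means are $(\bar w_m\psi_m^{q-1})(\xi_m^j,y)$, by \eqref{eq:psi}, and $K_m^NF(y)$. Multiply, use $\vartheta_mp_m\bar w_m=\ell_m$, sum over $j$ and integrate over $y$.
\end{proof}

For $q=1$ the left-hand side of \eqref{eq:step} is $\E[\gamma_{m+1}^NF\mid\F_m]$. If also $f_2=0$, the denominator of \eqref{eq:kappa} cancels, leaving
\begin{equation}\label{eq:affine}
\E[\gamma_{m+1}^NF\mid\F_m]=\iint\gamma_m^N(\rmd x,\rmd e)\,\kL_m(x,\rmd y)\,F(y,e+d_m(x,y)).
\end{equation}
In particular, by induction and monotone convergence,
\begin{equation}\label{eq:unbiased}
\E\,\gamma_m^Nf=\gamma_mf\qquad\text{for all measurable }f\ge0\text{ on }\X_m .
\end{equation}

\begin{lemma}\label{lem:lln}
The following limits hold in $L^1(\mathbb{P})$ as $N\to\infty$.
\begin{itemize}
\item[(i)] For $m\le n$, $\gamma_m^NF\to\gamma_m[F]$ for every quadratic $F$ on $\X_m$ with $\gamma_m$-integrable coefficients.
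\item[(ii)] For $m<n$ and $q$, $F$ as in Lemma~\ref{lem:step}, \eqref{eq:step} tends to $\gamma_m\kL_m(\psi_m^{q-1}[F])$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:unbiased}, $\E|\gamma_m^NF-\gamma_m[F]|\le C\gamma_m(|f_0|+|f_1|+|f_2|)$. By linearity and truncation, it thus suffices to prove (i) for bounded coefficients. For $m=0$ this is the ordinary law of large numbers, as $e_0^i=v_0=0$.

Assume (i) at time $m$, and fix $y$ with $\gamma_m[\ell_m(\cdot,y)]<\infty$. Applying (i) to the numerator and the denominator of \eqref{eq:kappa} gives, in probability,
\[
\kappa_1(y)\to\kB_md_m(y)=0,\qquad\kappa_2(y)\to\kB_m(v_m+d_m^2)(y)=Mv_{m+1}(y).
\]
By \eqref{eq:K}, the bounded variable $K_m^NF(y)$ tends in probability to $[F](y)$. The other factor of the integrand in \eqref{eq:step} converges in $L^1(\mathbb{P})$ by (i). The integrand therefore tends in $L^1(\mathbb{P})$ to $\gamma_m[(\ell_m\psi_m^{q-1})(\cdot,y)]\,[F](y)$. By \eqref{eq:unbiased}, its $L^1(\mathbb{P})$ distance to this limit is at most $C\gamma_m[\ell_m(\cdot,y)]$, which is $\mu_{m+1}$-integrable. Fubini's theorem and dominated convergence give (ii) at time $m$.

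Finally, for bounded coefficients, $\gamma_{m+1}^NF$ is an average of $N$ bounded variables that are i.i.d.\ given $\F_m$. It is thus within $CN^{-1/2}$ of its conditional mean in $L^2(\mathbb{P})$, and (ii) with $q=1$ gives (i) at time $m+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Let
\[
F_m(x,e)=g_m(x)+\beta_m(x)e,\qquad S_m=\gamma_m^NF_m,\qquad S_{-1}=0 .
\]
Directly from \eqref{eq:g}, $\chi g_0=0$ and $g_m=\kL_m(g_{m+1}+\beta_{m+1}d_m)$. Since also $\beta_m=\kL_m\beta_{m+1}$, \eqref{eq:affine} shows that $(S_m)_{m=-1}^n$ is a martingale. As $F_n(\xi_n^i,e_n^i)=\tau_n^i-\phi_{0:n}h_n$, its last term is
\begin{equation}\label{eq:last}
S_n=(\gamma_n^N\one)\,\Delta_N .
\end{equation}

Given $\F_{m-1}$, $S_m$ is the average of the bounded i.i.d.\ variables $A_m\omega_m^iF_m(\xi_m^i,e_m^i)$, which have mean $S_{m-1}$. Denote their conditional variance by $V_m^N$. Then $V_0^N=V_0:=\chi(w_{-1}g_0^2)$. Each increment $S_m-S_{m-1}$ has second moment at most $C/N$, so $S_m\to0$ in probability. Lemma~\ref{lem:lln}(i) gives $A_{m+1}\to\gamma_m\vartheta_m$. By Lemma~\ref{lem:lln}(ii) with $q=2$ and $F=F_{m+1}^2$, we obtain, in probability,
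\begin{align*}
V_{m+1}^N&=A_{m+1}^2\E\big[(\omega_{m+1}^i)^2F_{m+1}^2(\xi_{m+1}^i,e_{m+1}^i)\mid\F_m\big]-S_m^2\\
&\longrightarrow V_{m+1}:=(\gamma_m\vartheta_m)\,\gamma_m\kL_m\{\psi_m(g_{m+1}^2+\beta_{m+1}^2v_{m+1})\}.
\end{align*}

For real $u$, Taylor's formula gives, with a deterministic bound on the remainder,
\[
\E\big[\exp\{\mathrm{i}u\sqrt N(S_m-S_{m-1})\}\mid\F_{m-1}\big]
=\Big(1-\frac{u^2V_m^N}{2N}+\mathcal{O}(N^{-3/2})\Big)^N\longrightarrow\exp(-u^2V_m/2).
\]
The convergence holds in probability, and hence in $L^1(\mathbb{P})$, since the left-hand side has modulus at most one. Conditioning successively on $\F_{n-1},\dots,\F_{-1}$ yields $\E\exp(\mathrm{i}u\sqrt NS_n)\to\exp(-u^2\sum_{m=0}^nV_m/2)$. Since $\gamma_n^N\one\to\gamma_n\one>0$ in probability, \eqref{eq:last} and Slutsky's lemma give the CLT with variance $\sum_{m=0}^nV_m/(\gamma_n\one)^2$. This equals \eqref{eq:var}, because $\gamma_n\one=\gamma_m\beta_m$ and $\psi_m=\bar w_m+\varsigma_m^2$.

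It remains to check \eqref{eq:unrolled}. By \eqref{eq:bayes} and \eqref{eq:tdv}, for $f\ge0$ on $\X_{k+1}$,
\[
\gamma_{k+1}(v_{k+1}f)=M^{-1}\gamma_k\kL_k\{\kB_k(d_k^2)f\}+M^{-1}\gamma_k(v_k\kL_kf).
\]
For $k=m$ and $f=\beta_{m+1}^2\kB_m\varphi_m$, the left-hand side is $\gamma_m\kL_m(\varphi_m\beta_{m+1}^2v_{m+1})$, again by \eqref{eq:bayes}. Iterate down to $v_0=0$ and divide by $\gamma_m\one=\gamma_k\kL_k\cdots\kL_{m-1}\one$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hoeffding}}\label{app:hoeffding}

By \eqref{eq:affine}, $S'_m=\gamma_m^N\beta_m$ is also a martingale, running from $S'_{-1}=\gamma_n\one$ to $S'_n=\gamma_n^N\one$. By \eqref{eq:last}, $(\gamma_n\one)\Delta_N=S_n-(S'_n-S'_{-1})\Delta_N$. Since $|\Delta_N|\le C$,
\[
|\Delta_N|\le C\sum_{m=0}^n\big(|S_m-S_{m-1}|+|S'_m-S'_{m-1}|\big).
\]
Given $\F_{m-1}$, each increment is an average of $N$ independent centred variables bounded by $C$. By Hoeffding's inequality, its modulus is at least $u$ with probability at most $2\exp\{-Nu^2/(2C^2)\}$. A union bound over the $2n+2$ increments concludes the proof. \qed

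\section{Proofs of Theorems~\ref{thm:stability} and~\ref{thm:bias}}\label{app:mixing}

Both proofs use the classical two-sided forgetting of the smoothing chain (see \cite[Section~4.3]{CMR}), which we prove first. Let $X_{0:n}\sim\phi_{0:n}$. By \eqref{eq:model} and \eqref{eq:bayes}, this is a Markov chain with backward kernels $\kB_m$ and forward kernels $\kQ_m(x,\rmd y)=\kL_m(x,\rmd y)\beta_{m+1}(y)/\beta_m(x)$. Hence $\E[\tilde h_k(X_k,X_{k+1})\mid X_m]=h_{k|m}(X_m)$, where
\[
h_{k|m}=\kQ_m\cdots\kQ_k\tilde h_k\quad(m\le k),\qquad h_{k|m}=\kB_{m-1}\cdots\kB_k\tilde h_k\quad(m>k).
\]

\begin{lemma}\label{lem:mixing}
For any densities satisfying \textup{(H3)}, the following hold.
\begin{itemize}
\item[(i)] For $m<n$, $\sup\beta_{m+1}\le\sigma_+\sigma_-^{-2}\inf\beta_m$.
\item[(ii)] $\osc h_{k|m}$ is at most $2\|\tilde h_k\|_\infty\rho^{k-m}$ if $m\le k$, and at most $2\|\tilde h_k\|_\infty\rho^{m-k-1}$ if $m>k$.
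\end{itemize}
\end{lemma}

\begin{proof}
From $\beta_j=\kL_j\beta_{j+1}$ and $\beta_n=\one$ we get $\sup\beta_{m+1}\le(\sigma_+/\sigma_-)\inf\beta_{m+1}$ and $\beta_m\ge\sigma_-\inf\beta_{m+1}$, which gives (i). Next,
\[
\kQ_m(x,\rmd y)\ge(1-\rho)\frac{\beta_{m+1}(y)\,\mu_{m+1}(\rmd y)}{\mu_{m+1}\beta_{m+1}},\qquad
\kB_m(y,\rmd x)\ge(1-\rho)\,\phi_m(\rmd x).
\]
Each lower bound has mass $1-\rho$ and does not depend on the starting point. Each kernel therefore contracts oscillations by a factor $\rho$, which gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
We have $t_m=\sum_{k<m}h_{k|m}$ and $G_m:=g_m/\beta_m=\sum_{k<n}h_{k|m}-\phi_{0:n}h_n$. By Lemma~\ref{lem:mixing}(ii), both $G_m$ and $d_m(\cdot,y)$ have oscillation at most $4H/(1-\rho)$. They are centred under the law of $X_m$ and under $\kB_m(y,\cdot)$, respectively. A variance is at most a quarter of the squared oscillation, so $\E G_m^2(X_m)$ and $\kB_m(d_m^2)$ are at most $D=4H^2/(1-\rho)^2$. By \eqref{eq:tdv} and induction, $v_m\le D/(M-1)$.

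Since $\E f(X_{m+1})=\phi_m\kL_m(\beta_{m+1}f)/\phi_m\beta_m$, the $m$th term of \eqref{eq:varphi} is at most
\[
\|\vartheta_m\|_\infty\|\varphi_m\|_\infty\frac{\sup\beta_{m+1}}{\phi_m\beta_m}\,\E\big[(G_{m+1}^2+v_{m+1})(X_{m+1})\big]
\le\frac{\|\vartheta_m\|_\infty\|\varphi_m\|_\infty}{(1-\rho)\sigma_-}\,\frac{MD}{M-1},
\]
by Lemma~\ref{lem:mixing}(i). Sum over $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
We interpolate between the two models and express the derivative as a sum of covariances, a device familiar from the theory of Gibbs measures (see, e.g., \cite{Kunsch}). For $s\in[0,1]$, the densities $\ell_m^s=\ell_m^\circ+s(\ell_m-\ell_m^\circ)$ satisfy (H3). Let $\E_s$, $\beta_m^s$ and $h^s_{k|m}$ refer to this model, and put $U_m=\{(\ell_m-\ell_m^\circ)/\ell_m^s\}(X_m,X_{m+1})$. The expectation $\E_sh_n(X_{0:n})$ is a ratio of polynomials in $s$ with positive denominator, and the quotient rule gives
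\begin{equation}\label{eq:derivative}
\frac{\rmd}{\rmd s}\E_sh_n(X_{0:n})=\sum_{k,m=0}^{n-1}\operatorname{Cov}_s\big(U_m,\tilde h_k(X_k,X_{k+1})\big).
\end{equation}
By Lemma~\ref{lem:mixing}(i), and by (H4) with $f=\operatorname{sign}(\ell_m-\ell_m^\circ)$,
\[
\E_s\big[|U_m|\mid X_m=x\big]=\int|\ell_m-\ell_m^\circ|(x,y)\,\frac{\beta_{m+1}^s(y)}{\beta_m^s(x)}\,\mu_{m+1}(\rmd y)\le c\varepsilon\frac{\sigma_+}{\sigma_-^2}.
\]
In the $(k,m)$ covariance we may replace $\tilde h_k(X_k,X_{k+1})$ by its conditional mean given $(X_m,X_{m+1})$. By the Markov property, this is $h^s_{k|m}(X_m)$ if $k<m$, $h^s_{k|m+1}(X_{m+1})$ if $k>m$, and the variable itself if $k=m$. In each case its oscillation is at most $2\|\tilde h_k\|_\infty\rho^{(|k-m|-1)_+}$, by Lemma~\ref{lem:mixing}(ii). The covariance is bounded in modulus by $\E_s|U_m|$ times this oscillation. Integrating \eqref{eq:derivative} over $[0,1]$ proves the first inequality. The second follows from $\sum_{j\in\mathbb{Z}}\rho^{(|j|-1)_+}=1+2/(1-\rho)$.
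\end{proof}

\end{document}
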